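# A Short Proof of the Stability and LQG Performance Guarantees for Controller Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Ren, Zheng, Fazel and Li gave small-gain conditions under which a perturbed, possibly unstable, controller still stabilizes a linear plant. For stable and sufficiently small perturbations, they also bounded its Linear Quadratic Gaussian (LQG) cost. We give a short proof of both guarantees in their setting of strictly proper systems without hidden unstable modes. The proof uses one resolvent identity and the triangle inequality, and never solves for the perturbed closed loop. It recovers the cost bound with the same constants and removes one of the three hypotheses of the stability theorem. We also show that the stability conditions preserve the controller's unstable poles, and we give a counterexample to a separate statement of that paper on truncating unstable modes.

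## 1 Introduction

A feedback controller of high order is often replaced by a smaller one before it is implemented. The replacement must keep the loop stable and should cost little in performance. Ren, Zheng, Fazel and Li [1] established guarantees of both kinds for general dynamic controllers in LQG control. Their main result has two parts: a stability criterion [1, Theorem 1] and a cost bound built on it [1, Theorem 2]. Their guarantees for balanced truncation and stable modal truncation are applications of this pair.

The proof in [1] solves for each of the four perturbed closed-loop maps in terms of the nominal ones, and then examines the four formulas. This raises two questions:

1. *Can stability be proved without solving for the perturbed loop?*
2. *Does the same argument give the LQG bound with no loss in the constants?*

**Our contributions.** The answer to both is yes. Let $G$ be the plant, $K$ a stabilizing controller and $K_r=K+\Delta$ its replacement, all strictly proper and without hidden unstable modes. Put $Y=(I-GK)^{-1}$, $X=YG$ and $Y_r=(I-GK_r)^{-1}$. We work directly with the implicit equation
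$$Y_r=Y+X\Delta Y_r .$$

Multiplying it on the left by $\Delta$ proves stability whenever $\Delta Y$ is stable and $\|\Delta X\|_\infty<1$ (Theorem 1). The further hypothesis $\|X\Delta\|_\infty<1$ of [1] is not needed. When $\Delta$ is stable and $\|X\|_\infty\|\Delta\|_\infty<1$, multiplying it on the right supplies the remaining estimates for the cost bound (Theorem 2). No result of [1] is used, and the two standard facts that translate the problem into the frequency domain are proved in Appendix A.

### 1.1 Related work

Classical stability tests for reduced controllers assume that the number of unstable poles is unchanged and rest on the Nyquist criterion; see the survey [2]. The proof in [1] is algebraic. It applies the small-gain theorem to both $I-X\Delta$ and $I-\Delta X$, and passes between their inverses by the push-through identity. It was motivated by the treatment of plant perturbations in [3]. Our last step, adding four squared block estimates, is the one used in [1, 3].

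The shortest related argument we know is due to Tseng [4, Lemma 2 and Corollary 3]. He factors the full perturbed loop matrix, inverts a block-triangular factor, and invokes the small-gain theorem. The argument is stated for stable perturbations of the plant, but it can be adapted to prove Theorem 1 below. It concerns stability only. Remark 2 compares the three approaches.

Our ingredients are classical. The equation above is the resolvent identity, whose solved form is [1, Eq. (12)]. Moving a contractive term to the left of an inequality is the idea behind Zames's small-gain theorem [5]. What we contribute is the choice of unknowns for which this one step yields both theorems.

### 1.2 Paper outline

Section 2 fixes the setting. Section 3 proves the two main theorems. Section 4, which is not needed for those proofs, discusses unstable controller modes. Section 5 concludes.

### 1.3 Notation

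Transfer matrices are real-rational. Such a matrix is *stable* if it is proper and has no pole in $\operatorname{Re}s\ge0$. Equivalently, it is bounded on the part of this half-plane where it is defined. We write $|M|$ for the Frobenius norm and $\bar\sigma(M)$ for the largest singular value. For stable $P$,
$$\|P\|_\infty=\sup_{\operatorname{Re}s\ge0}\bar\sigma(P(s)),\qquad \|P\|_2^2=\frac1{2\pi}\int_{-\infty}^{\infty}|P(j\omega)|^2\,d\omega$$
define the usual $\mathcal H_\infty$ and $\mathcal H_2$ norms. As in [1], a finite bound on $\|P\|_\infty$ includes the assertion that $P$ is stable.

The matrix inequalities $|MN|\le\bar\sigma(M)|N|$ and $|MN|\le|M|\bar\sigma(N)$ give $\|PQ\|_2\le\|P\|_\infty\|Q\|_2$ and $\|PQ\|_2\le\|P\|_2\|Q\|_\infty$.

## 2 Preliminaries and Problem Statement

### 2.1 Plant and dynamic controllers

The plant and the controller are
$$\dot x=Ax+B(u+w),\quad y=Cx+v,\qquad\qquad \dot\xi=A_K\xi+B_Ky,\quad u=C_K\xi, \tag{1}$$
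with any numbers of inputs and outputs. Their transfer matrices are $G=C(sI-A)^{-1}B$ and $K=C_K(sI-A_K)^{-1}B_K$. Either may be unstable. The controller *internally stabilizes* the plant if
$$A_{\rm cl}=\begin{bmatrix}A&BC_K\\ B_KC&A_K\end{bmatrix}$$
is Hurwitz. Its LQG cost is then
$$J(K)=\lim_{\tau\to\infty}\frac1\tau\,\mathbb E\int_0^\tau\big(|Cx(t)|^2+|u(t)|^2\big)\,dt .$$

### 2.2 Problem statement

Two assumptions hold throughout.

**Assumption 1.** The realizations of the plant and of the controllers are stabilizable and detectable.

**Assumption 2.** The signal $(w,v)$ is zero-mean Gaussian white noise of identity intensity.

In [1] the plant is assumed minimal, and the condition on the controllers is implicit in the use of transfer functions. That condition is necessary, because a hidden controller mode is always an eigenvalue of $A_{\rm cl}$.

The matrix $I-GK$ equals $I$ at infinity, so it has a rational inverse. Set
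$$Y=(I-GK)^{-1},\qquad X=YG,\qquad\text{so that}\quad XK=Y-I.$$
The transfer matrix from $(w,v)$ to $(Cx,u)$ is
$$T=\begin{bmatrix}X&XK\\ KX&KY\end{bmatrix}.$$
The next two facts are standard (see [6]) and involve no perturbation. Both are proved in Appendix A.

**Lemma 1.** *$K$ internally stabilizes $G$ if and only if $YF$ and $KYF$ are stable for both $F=G$ and $F=I$.*

**Lemma 2.** *If $K$ internally stabilizes $G$, then*
$$J(K)=\|T\|_2^2=\|X\|_2^2+\|XK\|_2^2+\|KX\|_2^2+\|KY\|_2^2 .$$

Now let $K_r$ be a second controller of the form (1), of any order, and put $\Delta=K_r-K$. A subscript $r$ marks the quantities formed with $K_r$ in place of $K$. The problem is to show that $K_r$ is stabilizing, and to bound $J(K_r)$, from the nominal loop and $\Delta$.

## 3 Robust stability and LQG performance

Multiply $(I-GK)-(I-GK_r)=G\Delta$ by $Y$ on the left and by $Y_rF$ on the right. For every rational $F$ of compatible size, this gives
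$$Y_rF=YF+X\Delta\,Y_rF. \tag{2}$$
We handle equations of this shape with one observation.

**Lemma 3.** *Let $Z$ be rational with $Z=P+QZ$, where $P$ is stable and $\|Q\|_\infty\le\gamma<1$. Then $Z$ is stable and $(1-\gamma)\|Z\|_2\le\|P\|_2$.*

*Proof.* If $\operatorname{Re}s\ge0$ and $s$ is not a pole of $Z$, then $|Z(s)|\le|P(s)|+\gamma|Z(s)|$, so $(1-\gamma)|Z(s)|\le|P(s)|$. Hence $Z$ is bounded there, and so stable. Squaring and integrating along the imaginary axis gives the estimate. ∎

### 3.1 A sufficient condition for internal stability

The following statement contains [1, Theorem 1]. The perturbation $\Delta$ may be unstable.

**Theorem 1.** *Let $K$ internally stabilize $G$. If $\Delta Y$ is stable and $\|\Delta X\|_\infty<1$, then $K_r$ internally stabilizes $G$.*

The idea is to study the extra control signal $\Delta y$ first. In the perturbed loop, its responses to $w$ and $v$ are $E_F:=\Delta Y_rF$ with $F=G$ and $F=I$, respectively.

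*Proof.* Let $F\in\{G,I\}$. Multiplying (2) on the left by $\Delta$ gives
$$E_F=\Delta YF+(\Delta X)E_F. \tag{3}$$
The term $\Delta YF$ is $\Delta X$ or $\Delta Y$, so $E_F$ is stable by Lemma 3. By (2) and $K_r=K+\Delta$,
$$Y_rF=YF+XE_F,\qquad K_rY_rF=KYF+(I+KX)E_F. \tag{4}$$
Both right-hand sides are stable by Lemma 1 for $K$. Lemma 1 for $K_r$ finishes the proof. ∎

**Remark 1** (The omitted hypothesis). Theorem 1 is strictly more general than [1, Theorem 1], which also requires $\|X\Delta\|_\infty<1$. Take $g=1/(s+1)$, $G=[\,g\ \ 0\,]^{\mathsf T}$, $K=0$ and $\Delta=[\,0\ \ 2g\,]$. Then $\Delta Y=\Delta$ is stable and $\Delta X=0$, but $\|X\Delta\|_\infty=2$.

### 3.2 The bound on the perturbed LQG cost

The next statement is [1, Theorem 2]. Writing out $\eta$ gives exactly the constants of [1, Eq. (18)].

**Theorem 2.** *Let $K$ internally stabilize $G$, and let $\Delta$ be stable with $\gamma:=\|X\|_\infty\|\Delta\|_\infty<1$. Then $K_r$ internally stabilizes $G$, and*
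$$J(K_r)\le\frac{J(K)+S_1+S_2}{(1-\gamma)^2},$$
*where $\eta:=(1+\|KX\|_\infty)\|\Delta\|_2$ and*
$$\begin{aligned}
S_1&=2\|\Delta\|_\infty\|X\|_2\|XK\|_2+2\eta\big(\|KX\|_2\|X\|_\infty+\|KY\|_2\|Y\|_\infty\big),\\
S_2&=\|\Delta\|_\infty^2\|X\|_2^2+\eta^2\big(\|X\|_\infty^2+\|Y\|_\infty^2\big).
\end{aligned}$$

*Proof.* The product $\Delta Y$ is stable, and $\|\Delta X\|_\infty$ and $\|X\Delta\|_\infty$ are at most $\gamma$. Thus $K_r$ is stabilizing by Theorem 1.

Apply Lemma 3 to (2) with $F=G$ and $F=GK_r$, for which $YF$ equals $X$ and $XK+X\Delta$:
$$(1-\gamma)\|X_r\|_2\le\|X\|_2,\qquad (1-\gamma)\|X_rK_r\|_2\le\|XK\|_2+\|X\|_2\|\Delta\|_\infty. \tag{5}$$
Applied to (3), the lemma gives $(1-\gamma)\|E_F\|_2\le\|\Delta\|_2\|YF\|_\infty$. The second equation of (4), together with $1-\gamma\le1$, then yields
$$(1-\gamma)\|K_rX_r\|_2\le\|KX\|_2+\eta\|X\|_\infty,\qquad (1-\gamma)\|K_rY_r\|_2\le\|KY\|_2+\eta\|Y\|_\infty. \tag{6}$$

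Square and add the four inequalities in (5) and (6). By Lemma 2, the left side is $(1-\gamma)^2J(K_r)$. On the right, the squares of the first terms sum to $J(K)$, the cross terms to $S_1$, and the remaining squares to $S_2$. ∎

**Remark 2** (Comparison with earlier arguments). All three approaches use the characterization of stability in Lemma 1. The table lists what each needs beyond it and Lemma 2.

| | Ren et al. [1] | Tseng [4], adapted | This paper |
|---|---|---|---|
| Auxiliary inverses | $(I-X\Delta)^{-1}$ and $(I-\Delta X)^{-1}$ | a block-triangular inverse and $(I-\Delta X)^{-1}$ | none |
| Algebra | four solved formulas, push-through identity | factorization of the full loop matrix | multiples of (2) |
| Stability step | small-gain theorem, twice | small-gain theorem | Lemma 3 |
| Cost bound | a further lemma on norms of inverses | not part of the argument | Lemma 3 again |

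For stability alone, the saving over the adaptation of [4] is modest. The main saving is that the step which proves stability also supplies the estimates for the cost.

**Remark 3** (A two-sided bound). Since $X_rK_r-XK=Y_r-Y$, equation (4) gives all four blocks of $T_r-T$. Under the hypotheses of Theorem 1 alone, Lemmas 2 and 3 and the triangle inequality therefore give
$$\Big|\sqrt{J(K_r)}-\sqrt{J(K)}\Big|\le\left\|\begin{bmatrix}X\\ I+KX\end{bmatrix}\right\|_\infty\frac{\big\|[\,\Delta X\ \ \Delta Y\,]\big\|_2}{1-\|\Delta X\|_\infty}.$$

## 4 Unstable controller modes

### 4.1 Preservation of unstable modes

Theorem 1 does not mention the unstable poles of the controllers, but its hypotheses fix them.

**Proposition 1.** *Under the hypotheses of Theorem 1, $A_K$ and $A_{K_r}$ have the same eigenvalues in $\operatorname{Re}s\ge0$, counted with algebraic multiplicity.*

*Proof.* Let $a$ and $\chi$ be the characteristic polynomials of $A_K$ and $A_{\rm cl}$. A Schur complement and the rule $\det(I-MN)=\det(I-NM)$ give $\chi=a\,\det(sI-A)\det(I-GK)$, and likewise for $K_r$. Since $I-GK_r=(I-GK)(I-X\Delta)$, any two controllers satisfy
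$$\det(I-\Delta X)=\frac{\chi_r}{\chi}\cdot\frac{a}{a_r}. \tag{7}$$
In $\operatorname{Re}s\ge0$, the left side has no zeros or poles because $\|\Delta X\|_\infty<1$. Neither does $\chi_r/\chi$, by Theorem 1. Hence neither does $a/a_r$. ∎

### 4.2 Truncation of unstable modes

A separate statement, [1, Theorem 3], concerns modal truncation of a minimal scalar controller. With $D=K-K_r$, it asserts that $K_r$ is stabilizing if $D$ has no pole at $0$ and $(1-XD)^{-1}$ is stable. We do not reprove it, because it fails as printed.

**Example 1.** Let
$$G=\frac1{s+9},\qquad K=\frac{20}{s+1}-\frac{75}{s-4}.$$
The closed-loop polynomial $s^3+6s^2+24s+119$ is Hurwitz, since $6\cdot24>119$. The truncation rule of [1, Algorithm 3] gives the two modes the weights $20$ and $75/4$, so it deletes the unstable one. Thus $K_r=20/(s+1)$ and $D=-75/(s-4)$. The function
$$(1-XD)^{-1}=\frac{1-GK}{1-G(K+D)}=\frac{s^3+6s^2+24s+119}{s^3+6s^2+99s+194}$$
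is stable, since $6\cdot99>194$. Yet the closed-loop polynomial for $K_r$ is $(s+9)(s+1)-20=(s+11)(s-1)$.

The cause is a sign: the perturbation formulas hold for $\Delta=-D$. With that sign, (7) shows that $1-X\Delta$ vanishes at every deleted unstable mode. The corrected hypothesis therefore never holds when such a mode is deleted. This limits the criterion only; it does not say that deleting an unstable mode always destabilizes the loop.

## 5 Conclusion

The stability criterion and the LQG bound of [1] both follow from the identity (2) and the estimate in Lemma 3. The criterion holds with one hypothesis fewer, and the bound keeps its constants. By Proposition 1, certifying the removal of unstable controller modes requires a different condition.

## Appendix A: Proofs of the standard facts

The arguments here are textbook material, included to make the paper self-contained. Put
$$A_0=\operatorname{diag}(A,A_K),\quad B_0=\operatorname{diag}(B,B_K),\quad C_0=\operatorname{diag}(C,C_K),\quad \Pi=\begin{bmatrix}0&I\\ I&0\end{bmatrix}.$$
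By (1), $A_{\rm cl}=A_0+B_0\Pi C_0$ and $T=C_0RB_0$, where $R=(sI-A_{\rm cl})^{-1}$.

### A.1 Proof of Lemma 1

Since $XK=Y-I$, the stated condition says that $T$ is stable. This holds if $A_{\rm cl}$ is Hurwitz.

Conversely, let $T$ be stable. By Assumption 1, there are $H_0$ and $L_0$ such that $A_0+B_0H_0$ and $A_0+L_0C_0$ are Hurwitz. With $H=H_0-\Pi C_0$ and $L=L_0-B_0\Pi$, these matrices equal $A_{\rm cl}+B_0H$ and $A_{\rm cl}+LC_0$. Their resolvents $R_H$ and $R_L$ are stable, and the resolvent identity gives
$$C_0R=(C_0-TH)R_H,\qquad R=R_L-R_LL\,(C_0R).$$
So $C_0R$ is stable, and then so is $R$. As $\det R=1/\det(sI-A_{\rm cl})$, the matrix $A_{\rm cl}$ is Hurwitz. ∎

### A.2 Proof of Lemma 2

Let $h(t)=C_0e^{A_{\rm cl}t}B_0$. The effect of the initial state decays exponentially, so Assumption 2 and the Itô isometry give
$$\mathbb E\big(|Cx(t)|^2+|u(t)|^2\big)\longrightarrow\int_0^\infty|h(\theta)|^2\,d\theta\qquad(t\to\infty).$$
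The time averages defining $J(K)$ have the same limit. By Plancherel's theorem, this limit is $\|T\|_2^2$, which is the sum of the squared norms of the four blocks of $T$. ∎
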